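# Pairs of Multivariate Laws That Geodesic Distance Distributions Cannot Separate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betken, Marjanovic and Proksch showed that two densities coincide whenever their within-sample and between-sample distance distributions do. Their results cover square-integrable densities on compact Riemannian manifolds and sufficiently regular densities on $\mathbb R^k$ with a volume-regular distance. We determine exactly for which pairs this conclusion can fail for a Riemannian distance on $\mathbb R^k$, $k\ge2$. Two distinct, locally square-integrable densities $f,g$ have three identical distance distributions under some smooth complete Riemannian metric if, and only if, $f-g$ takes both signs outside every compact set. For two distinct nondegenerate Gaussian laws, this means that the difference of the covariance matrices is neither positive nor negative definite. Thus neither compactness nor the uniformity in the definition of volume-regularity can be dropped, even for a Gaussian location shift. We also show that, for $0<\beta\le1$, the exponent $\beta/(\alpha+\beta)$ in the stability bound for $\beta$-Hölder densities is optimal for every unbounded Ahlfors $\alpha$-regular metric.

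## 1 Introduction

Many two-sample procedures compare distances within each sample with distances between the samples. Examples are the energy test [SR04], its version for manifold data [CD24], and the maximum mean discrepancy with a radial kernel [GBR+12]. Let $X_1,X_2,X_3$ have density $f$, let $Y_1,Y_2,Y_3$ have density $g$, and let all six be independent. For a distance $h$, the population quantities behind these procedures vanish, whenever they are defined, if

$$h(X_1,X_2)\overset{\mathcal D}{=}h(Y_1,Y_2)\overset{\mathcal D}{=}h(X_3,Y_3).\tag{1}$$

Maa, Pearl and Bartoszyński [MPB96] proved, under conditions on the densities, that (1) forces $f=g$ when $h$ is homogeneous and translation invariant. Our starting point is the following extension.

**Theorem 1** (cf. Theorem 3 and Corollary 2 in [BMP25]). *Let $h\ge0$ vanish exactly on the diagonal of $\mathbb R^k\times\mathbb R^k$, and let $\Phi(x,r)$ be the Lebesgue measure of the ball $\{y:h(x,y)<r\}$. Assume:*

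- **(V1)** *$0<\Phi(x,r)<\infty$ for small $r$ and almost every $x$, and $\Phi(x,r)\to0$ as $r\to0$.*
- **(V2)** *There are a point $\xi$, a positive function $\delta(\cdot,\xi)$ and $c,C,\epsilon>0$ such that $c\,\delta(x,\xi)\le\Phi(x,r)/\Phi(\xi,r)\le C\delta(x,\xi)$ for almost every $x$ and all $0<r<\epsilon$.*
- **(R1)** *For almost every $x$, the averages of $|f-f(x)|$ and $|g-g(x)|$ over the ball of radius $r$ about $x$ tend to zero with $r$, and they are bounded uniformly in $x$ and in small $r$.*
- **(R2)** *The products of $\delta(\cdot,\xi)$ with $f,g,f^2,g^2$ are integrable.*

*Then (1) implies $f=g$. The same implication holds for the geodesic distance and square-integrable densities on a compact Riemannian manifold.*

Every smooth Riemannian metric on $\mathbb R^k$ satisfies (V2) on each compact set, and the proof of Theorem 1 uses only arbitrarily small distances. One might therefore expect that compactness, and the uniformity of $\epsilon$ in (V2), are unnecessary for smooth densities with light tails.

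We show that this is false, and we identify all pairs for which it is false. For $k\ge2$ and distinct $f,g\in L^2_{\rm loc}(\mathbb R^k)$, some complete Riemannian metric satisfies (1) exactly when $f-g$ takes both signs outside every compact set. The laws are prescribed in advance, and (1) holds exactly, at all radii. For the standard normal law and any translate of it, the resulting distance satisfies every hypothesis of Theorem 1, except that (V2) holds only locally.

The closest earlier counterexample that we know is due to Davies [Dav71]. He constructed a compact metric space with two distinct probability measures that agree on all balls, and hence satisfy (1); see [vD26] for a recent study of this phenomenon. It cannot occur here, since Riemannian balls determine a density by Lebesgue differentiation. In our examples the information disappears only when the center of the ball is averaged out.

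Particular kernels of a geodesic distance are known to lose positive definiteness on manifolds [FLH15] and on graphs containing three parallel paths [AMR20, CHLT25]. We also use graphs with parallel paths, but must cancel all functions of the distance at once. The realization of a single law as a distance distribution, with both the space and the measure free, is studied in [ABC24, TT26]. To our knowledge, no example of (1) with $f\neq g$ on a smooth Riemannian manifold has been published.

Section 2 proves the characterization, draws its consequences for Theorem 1, and shows that the stability exponent of [BMP25] is optimal. Section 3 treats Gaussian laws and location shifts. Section 4 lists open questions.

## 2 Characterization

We put $p=f+g$ and $\sigma=f-g$, and identify densities with the measures they define. For a finite signed measure $u$, we write $u_A$ for its restriction to $A$, $\phi_\#u$ for its image under $\phi$, and $\|u\|$ for its total variation. The Dirac mass at $r$ is $\delta_r$, and $\omega_k$ is the volume of the Euclidean unit ball.

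**Definition 1** (Confounding and admissible metrics). A Riemannian metric on $\mathbb R^k$ is a $C^\infty$ field $G$ of positive definite matrices. It *confounds* $f$ and $g$ if its geodesic distance $d_G$ satisfies (1). It is *admissible* if $\det G\ge1$ everywhere.

Admissibility is preserved under pointwise convex combinations and under addition of positive semidefinite fields. Since $d_G$ is symmetric, $G$ confounds $f$ and $g$ if, and only if,

$$(d_G)_\#(u\otimes\sigma)=0\qquad\text{for both }u\in\{\sigma,p\}.\tag{2}$$

**Definition 2** (Sign change at infinity). The function $\sigma$ *changes sign at infinity* if $\{\sigma>0\}\setminus K$ and $\{\sigma<0\}\setminus K$ have positive Lebesgue measure for every compact set $K$.

**Theorem 2.** *Let $k\ge2$, and let $f,g\in L^2_{\rm loc}(\mathbb R^k)$ be densities of distinct probability laws. The following are equivalent.*

- *(a) Some Riemannian metric on $\mathbb R^k$ confounds $f$ and $g$.*
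- *(b) Some complete admissible Riemannian metric on $\mathbb R^k$ confounds $f$ and $g$.*
- *(c) $f-g$ changes sign at infinity.*

The main work is the implication from (c) to (b). We define the metric on an increasing sequence of compact sets. At each stage, the next shell is made to imitate a planar metric graph. The graph is chosen so that the small amount of probability in the shell almost cancels the error left by the previous stage.

We need four lemmas. The first is the small-ball argument of [MPB96, BMP25], in a form that requires only an upper volume bound.

**Lemma 1.** *Let $A$ be an open subset of a connected $k$-dimensional Riemannian manifold with distance $d$ and volume $v$. Suppose that $v(B_r(x))\le Cr^k$ for all $x\in A$ and $r<\epsilon$. If $\varphi\in L^2(v)$ vanishes outside $A$, then*

$$\lim_{r\to0}r^{-k}\iint_{d(x,y)<r}\varphi(x)\varphi(y)\,dv(x)\,dv(y)=\omega_k\int\varphi^2\,dv .$$

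**Proof.** By the Cauchy–Schwarz inequality and the symmetry of $d$, the associated bilinear forms have norm at most $C$ on $L^2(A,v)$. The limit holds for $\varphi\in C_c(A)$, because $v(B_r(x))/r^k\to\omega_k$ locally uniformly. Such functions are dense. ∎

The probability needed to cancel an error will be measured scale by scale.

**Definition 3** (Cost). For a finite signed measure $E$ on $(0,\infty)$ and $j\in\mathbb Z$, let

$$e_j(E)=|E|\big((2^j,2^{j+1}]\big)+\big|E\big((0,2^j]\big)\big|,\qquad N(E)=\sum_{j\in\mathbb Z}e_j(E)^{1/2}.$$

Note that $\|E\|\le N(E)^2$.

**Definition 4** (Planar design). A *planar design of radius $T$* is a finite set $Z$ of types, with depths $t_z>0$ and distances $D_{zz'}=D_{z'z}>0$, that has the following property. For every finite list of types $z(1),\dots,z(n)$, repetitions allowed, there is a finite connected simple planar graph with positive edge lengths, a root $\rho$ and distinct leaves $v_1,\dots,v_n$ such that:

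- $v_a$ is at distance $t_{z(a)}$ from $\rho$;
- $v_a$ and $v_b$ are at distance $D_{z(a)z(b)}$ for $a\ne b$;
- every point of every edge is within distance $T$ of $\rho$.

For a design we write $\Delta_{zz'}=\delta_{D_{zz'}}-\delta_{t_z+t_{z'}}$. This measure vanishes when a shortest path between the two leaves passes through the root. The next lemma shows that these measures can produce any prescribed error.

**Lemma 2.** *Let $\kappa,T\ge1$. Let $E_\sigma,E_p$ on $(0,T]$ and $E_0$ on $[1,T]$ be finitely supported signed measures of total mass zero. Let $m>0$ satisfy*

$$m\ge27\kappa\big(N(E_\sigma)+N(E_p)+\|E_0\|\big).$$

*Then there are a planar design of radius $2T$ with $D_{zz'}\ge t_z/4$, and numbers $p_z>0$ and $\sigma_z$ with $\sum_zp_z=m$ and $\kappa|\sigma_z|\le p_z$, such that*

$$\sum_{z,z'}u_z\sigma_{z'}\Delta_{zz'}=E_u\quad(u\in\{\sigma,p\}),\qquad\sum_z\sigma_z\delta_{t_z}=E_0.\tag{3}$$

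*Moreover, for $r<1$,*

$$\sum_{t_z\le r}p_z\le27\kappa\sum_{2^j\le2r}\big(e_j(E_\sigma)^{1/2}+e_j(E_p)^{1/2}\big).\tag{4}$$

**Proof.** *The graphs.* A *plain* leaf of depth $t$ is joined to $\rho$ by one edge of length $t$. A *block* of scale $L$ has a hub, joined to $\rho$ by an edge of length $L$, and two kinds of leaves.

- A *hub leaf* is joined to the hub by an edge of length $L$.
- A *side leaf* has parameters $i\in\{1,2\}$ and $r\in[(i+1)L,(i+2)L]$. It hangs by an edge of length $L/2$ from a vertex of its own. This vertex is joined to $\rho$ by an edge of length $(i-\frac12)L$, and to the hub by an edge of length $r-\frac32L$.

Different blocks share only $\rho$, and have separate types. For any numbers of leaves, the graph is planar. Every point of a block is within $4L$ of $\rho$, and the edge at any leaf has length at least a quarter of the depth of that leaf.

Each triangle formed by the root, the hub and a side vertex satisfies the triangle inequalities. Also, no side vertex is closer to the hub than to the root. Hence hub leaves have depth $2L$, side leaves have depth $iL$, and the only possibly nonzero measures $\Delta_{zz'}$ are

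$$\Delta_0=\delta_{2L}-\delta_{4L}\quad\text{and}\quad\Delta_{i,r}=\delta_r-\delta_{(i+2)L}.$$

The first belongs to two hub leaves of one block, and the second to a hub leaf and a side leaf of one block.

Every finitely supported measure $F$ of mass zero on $[2L,4L]$ can be written as

$$F=\sum_{r\le3L}F(\{r\})\Delta_{1,r}+F([2L,3L])\,\Delta_{2,3L}+\sum_{r>3L}F(\{r\})\Delta_{2,r}.\tag{5}$$

The absolute values of these coefficients sum to at most $2\|F\|$.

*Separation of scales.* For $u\in\{\sigma,p\}$, put

$$E_{u,j}=E_u|_{(2^j,2^{j+1}]}+E_u((0,2^j])\,\delta_{2^j}-E_u((0,2^{j+1}])\,\delta_{2^{j+1}}.$$

These measures have mass zero, sum to $E_u$, and satisfy $\|E_{u,j}\|\le2e_j(E_u)$. Only finitely many are nonzero, and these have $2^j<T$.

*The weights.* For each $j$ with $w:=\max_u\|E_{u,j}\|^{1/2}>0$, take three blocks of scale $L=2^{j-1}$. Unless stated otherwise, we set $p_z=\kappa|\sigma_z|$.

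In the first block, give the hub type $\sigma_z=w$. Give the side types, as their $\sigma$-weights, the coefficients in (5) of

$$F=\frac{E_{\sigma,j}-2w^2\Delta_0}{4w},\qquad\|F\|\le\frac{5w}4 .$$

The second block is a copy of the first with all $\sigma_z$ negated. Together they contribute $2w^2\Delta_0+4wF=E_{\sigma,j}$ to the double sum in (3) for $u=\sigma$. Their contributions for $u=p$ cancel.

In the third block, give the hub type $\sigma_z=0$ and $p_z=w$. Give the side types the coefficients of $F=E_{p,j}/w$, which has $\|F\|\le w$. This block contributes zero for $u=\sigma$ and $E_{p,j}$ for $u=p$.

The three blocks have $\sum|\sigma_z|\le9w$. For each of their types, add a plain type of the same depth and the opposite $\sigma$-weight. This cancels their contribution to the last sum in (3) and leaves the double sums unchanged. All types introduced for this $j$ have depth at least $2^{j-1}$. Their total $p$-weight is at most

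$$18\kappa w+w\le27\kappa\big(e_j(E_\sigma)^{1/2}+e_j(E_p)^{1/2}\big).$$

Finally, for each atom $t$ of $E_0$, add a plain type of depth $t$ with $\sigma_z=E_0(\{t\})$. The total $p$-weight is now at most $m$. Give the remainder to a plain type of depth $1$ with $\sigma_z=0$, and discard all types with $p_z=0$. The types added in this paragraph have depth at least $1$, so (4) follows. ∎

To pass from graphs to smooth metrics, we need convergence of distance distributions in total variation. The next lemma is a simple case of results going back to Davydov; see [ABP99].

**Lemma 3.** *Let $U\subset\mathbb R^k$ be open, let $G$ be a Riemannian metric, and let $u\in L^1(U)$. Let $\phi_n,\phi$ be locally Lipschitz on $U$, with $|d\phi_n|_G\le1=|d\phi|_G$ almost everywhere and $\phi_n\to\phi$ pointwise. Then $\phi_\#u$ is absolutely continuous, and $\|(\phi_n)_\#u-\phi_\#u\|\to0$.*

**Proof.** The convergence is locally uniform, so $d\phi_n\to d\phi$ weakly in $L^2_{\rm loc}$. Since $|d\phi_n-d\phi|_G^2\le2-2\langle d\phi_n,d\phi\rangle_G$, the differentials also converge strongly.

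Given $\epsilon>0$, approximate $u\nabla_G\phi$ in $L^1$ by a smooth compactly supported vector field $V$, so that $\|u-d\phi(V)\|_{L^1}\le\epsilon$. Let $\zeta$ be continuous with $|\zeta|\le1$, and let $\Xi$ be a primitive of $\zeta$. Then

$$\int\zeta(\phi)\,d\phi(V)\,dx=-\int\Xi(\phi)\operatorname{div}V\,dx,$$

and likewise for $\phi_n$. Therefore

$$\Big|\int\big(\zeta(\phi_n)-\zeta(\phi)\big)u\,dx\Big|\le2\epsilon+\|(d\phi_n-d\phi)(V)\|_{L^1}+\|(\phi_n-\phi)\operatorname{div}V\|_{L^1}.$$

The right-hand side does not depend on $\zeta$, which proves the convergence. Absolute continuity follows from the coarea formula. ∎

We apply Lemma 3 to inner distances. For a compact set $W$, let $d_W(x,y)$ be the infimum of the $G$-lengths of curves in $W$ from $x$ to $y$. If $d_W$ is finite, then $\phi=d_W(x,\cdot)$ satisfies $|d\phi|_G=1$ almost everywhere in the interior of $W$. Indeed, $\phi$ is locally $1$-Lipschitz for $G$, and its minimum on a small geodesic sphere of radius $r$ about $y\ne x$ is $\phi(y)-r$.

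Write $\mathbb S^k=\mathbb R^k\cup\{\infty\}$. A *cell* is a compact subset of $\mathbb R^k$ that is the image of a closed round ball under a diffeomorphism of $\mathbb S^k$. A cell $K$ is *balanced* if $\sigma(K)=0$.

**Lemma 4.** *If $\sigma$ changes sign at infinity, then every Euclidean ball $B(0,r)$ lies in a balanced cell.*

**Proof.** Let $\iota(x)=x/|x|^2$ and $\tilde\sigma=\iota_\#\sigma$, and put $V_1=B(0,1/r)$. After replacing $\sigma$ by $-\sigma$ if necessary, we may assume $\tilde\sigma(V_1)\le0$. By hypothesis and Lebesgue differentiation, $V_1$ contains a ball of positive $\tilde\sigma$-measure, with center $x_0$, say.

Enlarge this ball by a thin smooth spike in the direction of the origin. This gives an open set $V_0\subset V_1$ with $0\in V_0$ and $\tilde\sigma(V_0)>0$, which is star-shaped about $x_0$ with a smooth positive radial function.

Interpolate linearly between the radial functions of $V_0$ and $V_1$ about $x_0$. By continuity, some intermediate set $V$ has $\tilde\sigma(V)=0$. Since $\sigma(\mathbb R^k)=0$, the cell $\mathbb S^k\setminus\iota(V)$ is balanced, and it contains $B(0,r)$. ∎

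**Definition 5** (Defect). Let $K$ be a balanced cell, let $G$ be an admissible metric, and let $o\in\partial K$. Put $t=1+d_K(o,\cdot)$ and

$$R=t_\#\sigma_K,\qquad Q_u=(d_K)_\#(u_K\otimes\sigma_K)-(t_\#u_K)*R\quad(u\in\{\sigma,p\}).$$

The *defect* is $\mathcal E(K,G,o)=N(Q_\sigma)+N(Q_p)+\|R\|$.

The measures $R,Q_\sigma,Q_p$ have bounded support and mass zero. They are absolutely continuous by Lemma 3. For every bounded set $A$, the Cauchy–Schwarz inequality gives

$$(p_A\otimes p_A)\{|x-y|\le r\}\le\omega_kr^k\|p_A\|_{L^2}^2.\tag{6}$$

Since $|\sigma|\le p$ and $t(x)+t(y)\ge d_K(x,y)\ge c|x-y|$, it follows that

$$e_j(Q_u)\le2\,(p_K\otimes p_K)\{d_K\le2^{j+1}\}\le C2^{jk},\tag{7}$$

where $C$ depends on $p$, $K$ and $G$.

The inductive step shows that a sufficiently small defect can be made arbitrarily small by one more shell.

**Proposition 1.** *Let $k\ge2$ and $f,g\in L^2_{\rm loc}$. Let $K\subset\operatorname{int}K'$ be balanced cells, and put $S=\operatorname{int}K'\setminus K$ and $s=|\sigma|(S)$. Suppose that $s>0$ and $\mathcal E(K,G,o)\le s/54$. Then for every $\gamma>0$ there are an admissible metric $G'$ and a point $o'\in\partial K'$ such that:*

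- *$G'=G$ on $K$;*
- *every curve from $K$ to $\partial K'$ has $G'$-length at least $1$;*
- *$\mathcal E(K',G',o')\le\gamma$.*

*The same holds for $K=\emptyset$, with no hypothesis on the defect.*

**Proof.** If $K=\emptyset$, put $R=Q_u=0$ and omit everything that refers to $K$ or $o$. Fix $\eta\in(0,1)$. Constants $C$, and those implicit in $O(\eta)$, may depend on the given data but not on $\eta$. For measures, $O(\eta)$ refers to total variation.

*Step 1: choice of a design.* Let $T\ge1$ be an integer such that $R,Q_\sigma,Q_p$ are supported in $[0,T]$. For $\ell\in(0,1)$, let $\lambda$ be the law of the distance from a uniform point in a Euclidean $k$-ball of radius $\ell$ to a fixed boundary point. It is absolutely continuous and supported in $[0,2\ell]$. Choose $\ell$ so small that

$$\|R*\lambda-R\|\le\eta,\qquad\|Q_u*\lambda*\lambda-Q_u\|\le\eta .$$

Let $E_0$ and $E_u$ be the images of $-R$ and $-Q_u$ under rounding up to the grid $2^{-n}\mathbb N$. Translation is continuous in $L^1$, so for large $n$,

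$$\|R+E_0*\lambda\|\le2\eta,\qquad\|Q_u+E_u*\lambda*\lambda\|\le2\eta.\tag{8}$$

Clearly $\|E_0\|\le\|R\|$. We also have $e_j(E_u)\le e_j(Q_u)$ for all $j$. For $j\ge-n$, rounding preserves the intervals in Definition 3. For $j=-n-1$, we have $e_j(E_u)=|Q_u((0,2^{-n}])|$. For smaller $j$, we have $e_j(E_u)=0$.

Thus Lemma 2 applies with $m=p(S)$ and $\kappa=2m/s$. By (4) and (7), the resulting design satisfies

$$\sum_{t_z\le r}p_z\le Cr^{k/2}\qquad(r<1).\tag{9}$$

*Step 2: distribution of the mass in $S$ among the types.* On $S$, put

$$\psi=\frac1s\Big(\operatorname{sgn}\sigma-\frac1m\int_S\operatorname{sgn}\sigma\,dp\Big),\qquad\pi_z=\frac{p_z}m+\sigma_z\psi .$$

Then $|\psi|\le2/s$ and $\int_S\psi\,dp=0$. Since $\sigma(S)=0$, we also have $\int_S\psi\,d\sigma=1$. By (3), $\sum_z\sigma_z=0$. Hence the $\pi_z$ are nonnegative, sum to one, and satisfy $\int_S\pi_z\,du=u_z$ for $u\in\{\sigma,p\}$.

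For finitely many nonatomic finite measures, a finite measurable partition of unity can be replaced by a partition into sets with the same integrals [DWW51]. We obtain a partition $(S_z)$ of $S$ with $u(S_z)=u_z$.

Put $\eta'=\min(\eta,\min_zp_z)$. Apply Vitali's covering theorem to small balls centered at common Lebesgue points of the functions $u\mathbb 1_{S_z}$. This gives finitely many disjoint closed balls $B_a\subset S$, with centers $x_a\in S_{z(a)}$, radii $r_a\le\ell$ and masses $p(B_a)\le\eta$, such that

$$\sum_z\Big\|u\mathbb 1_{S_z}-\sum_{z(a)=z}u(x_a)\mathbb 1_{B_a}\Big\|_{L^1}\le\eta'\qquad(u\in\{\sigma,p\}).$$

Let $U_z=\bigcup_{z(a)=z}B_a$ and $\bar u=u_K+\sum_au(x_a)\mathbb 1_{B_a}$. Then $|\bar\sigma|\le\bar p$, and

$$\|u_{K'}-\bar u\|\le\eta,\quad\sum_z|\bar u(U_z)-u_z|\le\eta,\quad\sum_a\bar p(B_a)^2\le C\eta,\quad p(U_z)\le2p_z.\tag{10}$$

*Step 3: placement of the graph.* Take the graph of Definition 4 for the list $(z(a))$. Add two leaves $v,v'$, each joined to $\rho$ by an edge of length $1$, and call the result $\Gamma$. Draw $\Gamma$ with straight edges in $\mathbb R^2\subset\mathbb R^k$, using Fáry's theorem. At each of the leaves $v_a,v,v'$, attach a small closed $k$-ball that meets the drawing only in that leaf. These balls can be chosen disjoint.

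We use the disc theorem [Pal60]: two orientation-preserving smooth embeddings of a closed $k$-ball in a connected oriented $k$-manifold are related by a compactly supported diffeomorphism. For $k\ge2$, the complement of finitely many disjoint smooth closed balls in $\mathbb S^k$ is connected, so the theorem can be applied to one ball at a time. It yields a diffeomorphism of $\mathbb S^k$ that carries the attached balls onto $B_a$, $K$ and $\mathbb S^k\setminus\operatorname{int}K'$, respectively. By rotating one parametrization, we arrange that $v$ goes to $o$.

Identify $\Gamma$ with its image, and let $o'$ be the image of $v'$. Then $\Gamma\subset K'$ has smooth edges. It meets $B_a$, $K$ and $\partial K'$ only in $v_a$, $o$ and $o'$, respectively.

A partition of unity gives an admissible metric $G_0$ that equals $G$ on $K$, $(\ell/r_a)^2I$ on $B_a$, and $I$ on $\partial K'$. We now correct the lengths of the edges. In the interior of a given edge, choose a compact subarc such that the rest of the edge has $G_0$-length less than the prescribed length. Take a cutoff $\theta$ that equals one on this subarc. Its support should avoid the other edges, the supports of the other cutoffs, and the sets $K$, $B_a$ and $\partial K'$. On this support let $V$ be a smooth Euclidean unit field tangent to the edge. Replace $G_0$ by

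$$(1-\theta)G_0+\theta\big(q^2VV^\top+q^{-2/(k-1)}(I-VV^\top)\big),\qquad q>0.$$

This metric is admissible. The length of the edge is continuous in $q$, is below the prescribed value for small $q$, and tends to infinity with $q$. Some $q$ therefore gives the prescribed length. Doing this for all edges produces an admissible metric $G_1$.

Let $W=K\cup\bigcup_aB_a\cup\Gamma\cup\partial K'$, with inner distance $d_W$ for $G_1$. Its diameter is less than a constant $H\ge1$ that does not depend on $\eta$. The function $t=d_W(\rho,\cdot)$ extends the function $t$ of Definition 5. For $x\in B_a$, put $y(x)=d_W(v_a,x)$. Under the uniform distribution on $B_a$, the law of $y$ is $\lambda$.

Each piece of $W$ is attached to $\Gamma$ at a single point. Hence $t(x)=t_{z(a)}+y(x)$ on $B_a$, and

$$d_W(x,x')=\begin{cases}d_K(x,x'),&x,x'\in K,\\ t(x)+t(x'),&x\in K,\ x'\in B_a,\\ D_{z(a)z(b)}+y(x)+y(x'),&x\in B_a,\ x'\in B_b,\ a\ne b,\\ (\ell/r_a)|x-x'|,&x,x'\in B_a.\end{cases}\tag{11}$$

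By (3), (10) and (11),

$$t_\#\bar\sigma=R+E_0*\lambda+O(\eta),$$

$$\begin{aligned}(d_W)_\#(\bar u\otimes\bar\sigma)-t_\#\bar u*t_\#\bar\sigma&=Q_u+\sum_{a\ne b}\bar u(B_a)\bar\sigma(B_b)\,\Delta_{z(a)z(b)}*\lambda*\lambda+O(\eta)\\&=Q_u+E_u*\lambda*\lambda+O(\eta).\end{aligned}$$

With (8), we conclude that

$$\|t_\#\bar\sigma\|+\|(d_W)_\#(\bar u\otimes\bar\sigma)\|\le C\eta.\tag{12}$$

*Step 4: removal of shortcuts.* We surround $W$ by a thin layer that is expensive to cross. Imitating a graph by a Riemannian metric is a standard device in metric geometry; compare [Cas92, FO95].

Let $\tau$ be the Euclidean distance to $W$, and let $\varepsilon\in(0,1)$ tend to zero along a sequence. Choose smooth functions $\theta,\chi$ with values in $[0,1]$ such that:

- $\theta=1$ on $\{\tau\le2\varepsilon\}$ and $\theta=0$ on $\{\tau\ge3\varepsilon\}$;
- $\chi=1$ on $\{\varepsilon\le\tau\le3\varepsilon\}$ and $\chi=0$ on $W\cup\{\tau\ge4\varepsilon\}$.

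Put

$$G^\varepsilon=\theta G_1+(1-\theta)I+(H/\varepsilon)^2\chi I .$$

This metric is admissible and equals $G_1$ on $W$. Its inner distance $d^\varepsilon$ on $K'$ has four properties.

(i) *On $W\times W$ we have $d^\varepsilon\le d_W$. If $x_\varepsilon\to x$ and $x'_\varepsilon\to x'$ within $W$, then $\liminf d^\varepsilon(x_\varepsilon,x'_\varepsilon)\ge d_W(x,x')$.*

The first claim is clear. A curve that starts in $W$ and has length less than $H$ stays in $\{\tau<2\varepsilon\}$, where $G^\varepsilon\ge G_1$. By the Arzelà–Ascoli theorem, almost shortest curves converge along a subsequence to a curve in $W$. Lower semicontinuity of $G_1$-length gives the second claim.

(ii) *If $\tau(x)\ge3\varepsilon$, then $d^\varepsilon(x,x')\ge\min(H,|x-x'|)$.*

A curve from $x$ of length less than $H$ stays in $\{\tau>2\varepsilon\}$, where $G^\varepsilon\ge I$.

(iii) *For small $\varepsilon$, the $d^\varepsilon$-diameter of $K'$ is bounded independently of $\eta$.*

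The segment from $x\in K'$ to a nearest point of $W$ stays in $K'$, because $\partial K'\subset W$. Its length is at most $\operatorname{diam}K'+3\varepsilon\sup_{K'}\|G_1\|^{1/2}+4H$. Now use (i).

(iv) *There is $c_\eta>0$, independent of $\varepsilon$, with $d^\varepsilon(x,x')\ge c_\eta|x-x'|$.*

This follows because $G_1$ is uniformly positive definite on $K'$.

Since $d_W(K,\partial K')=2$, property (i) and compactness give $d^\varepsilon(K,\partial K')\ge1$ for small $\varepsilon$. It remains to estimate the defect.

*Step 5: the new defect.* Let $R^\varepsilon,Q_u^\varepsilon$ be the measures of Definition 5 for $(K',G^\varepsilon,o')$. Let $U$ be the union of the interiors of $K$ and the $B_a$. By (i) and Lemma 3, for every $x\in W$,

$$\|d^\varepsilon(x,\cdot)_\#\bar\sigma-d_W(x,\cdot)_\#\bar\sigma\|\to0 .$$

We use this once with $x=o'$, noting that $1+d_W(o',\cdot)=2+t$ on $U$. We also integrate it against $|\bar u|(dx)$, by dominated convergence. With (10) and (12), this gives

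$$\limsup_{\varepsilon\to0}\big(\|R^\varepsilon\|+\|Q_u^\varepsilon\|\big)\le C\eta.\tag{13}$$

To control the cost at small scales, put $M^\varepsilon(r)=(p_{K'}\otimes p_{K'})\{d^\varepsilon\le r\}$. We claim that

$$M^\varepsilon(r)\le C_\eta r^k,\qquad\limsup_{\varepsilon\to0}M^\varepsilon(r)\le Cr^k,\tag{14}$$

where $C_\eta$ does not depend on $\varepsilon$. The first bound follows from (iv) and (6). The second is trivial for $r\ge1/4$, so let $r<1/4$.

Almost every point of $K'$ lies in $U$ or outside $W$. Consider two such points with $\liminf d^\varepsilon(x,x')\le r$. By (i), (ii) and (11), either $|x-x'|\le Cr$, or the points lie in distinct balls $B_a,B_b$ with $D_{z(a)z(b)}\le r$. Pairs of the first kind have mass at most $Cr^k$ by (6). For pairs of the second kind, both depths are at most $4r$. By (9) and (10), their mass is at most

$$\Big(2\sum_{t_z\le4r}p_z\Big)^2\le Cr^k .$$

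The reverse Fatou lemma now proves (14).

As in (7), we have

$$e_j(Q_u^\varepsilon)\le\min\{\|Q_u^\varepsilon\|,\,2M^\varepsilon(2^{j+1})\}.$$

The measure $Q^\varepsilon_u$ has mass zero. By (iii), there is thus an index $J$, independent of $\eta$, such that $e_j(Q_u^\varepsilon)=0$ for $j>J$ and small $\varepsilon$. The first bound in (14) provides a summable majorant for the series $N(Q_u^\varepsilon)$. Hence (13) and the second bound in (14) give

$$\limsup_{\varepsilon\to0}\mathcal E(K',G^\varepsilon,o')\le C\eta+C\sum_{j\le J}\min(\eta,2^{jk})^{1/2}.$$

The right-hand side tends to zero with $\eta$. Choose first $\eta$ and then $\varepsilon$ small enough, and put $G'=G^\varepsilon$. ∎

**Proof of Theorem 2.** Clearly (b) implies (a).

Suppose that (c) fails. Then $\sigma$ has one sign, in the weak sense, almost everywhere outside some closed Euclidean ball $B$. Let $A$ be a larger open ball containing $B$, and let $G$ be any Riemannian metric. For $r<d_G(B,\mathbb R^k\setminus A)$, a pair at distance less than $r$ that is not in $A\times A$ has both points outside $B$. Therefore

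$$(\sigma\otimes\sigma)\{d_G<r\}\ge(\sigma_A\otimes\sigma_A)\{d_G<r\}.$$

Since $\sigma\ne0$ has integral zero, $\sigma_A\neq0$. By Lemma 1 with $\varphi=\sigma_A/\sqrt{\det G}$, the right-hand side is positive for small $r$. So (2) fails, and we have shown that (a) implies (c).

Now assume (c), and put $K_0=\emptyset$. Lemma 4 provides balanced cells $K_1,K_2,\dots$ that exhaust $\mathbb R^k$ and satisfy

$$K_n\subset\operatorname{int}K_{n+1},\qquad s_n:=|\sigma|(K_{n+1}\setminus K_n)>0\qquad(n\ge0).$$

Repeated application of Proposition 1 gives admissible metrics $G_n$ and points $o_n\in\partial K_n$ with $G_{n+1}=G_n$ on $K_n$ and

$$\mathcal E_n:=\mathcal E(K_n,G_n,o_n)\le\min(s_n/54,1/n).$$

Define $G=G_n$ on $K_n$. This is a smooth admissible metric on $\mathbb R^k$. Crossing each shell takes length at least $1$, so $d_G$-bounded sets are relatively compact, and $G$ is complete.

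For $u\in\{\sigma,p\}$, Definition 5 gives

$$\|(d_{K_n})_\#(u_{K_n}\otimes\sigma_{K_n})\|\le\mathcal E_n^2+2\mathcal E_n\to0 .$$

Every curve between two given points lies in some $K_n$, so $d_{K_n}\to d_G$ pointwise. By dominated convergence, $\iint\zeta(d_G)\,du\,d\sigma=0$ for every bounded continuous $\zeta$. This is (2), and (b) follows. ∎

**Remark 1.** The restriction $k\ge2$ is necessary. The real line with any Riemannian metric is isometric to an interval. There (1) implies $f=g$, because the Gaussian kernel has a strictly positive Fourier transform.

We now return to the two parts of Theorem 1. For bounded continuous densities, the example violates only the uniformity in (V2).

**Corollary 1.** *Let $k\ge2$, and let $f,g$ be bounded continuous densities whose difference changes sign at infinity. Then there is a complete metric $h$ on $\mathbb R^k$, inducing the usual topology, that satisfies (1), (V1), (R1) and (R2), and for which*

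$$\Phi(x,r)/\Phi(\xi,r)\to\delta(x,\xi)\qquad(r\to0)$$

*locally uniformly in $x$, with $\delta(\cdot,\xi)$ smooth, positive and bounded. In particular, (V2) cannot be weakened to hold only on each compact set.*

**Proof.** Take $h=d_G$ from Theorem 2(b). Its balls are open and relatively compact, and $\Phi(x,r)/(\omega_kr^k)\to\det G(x)^{-1/2}$ locally uniformly. Thus (V1) holds, and the limit is $\delta(x,\xi)=(\det G(\xi)/\det G(x))^{1/2}$. It is bounded by admissibility. Conditions (R1) and (R2) follow because $f$ and $g$ are bounded, continuous and integrable. ∎

For manifolds, compactness can be replaced by a one-sided curvature bound, but it cannot be omitted.

**Corollary 2.** *On a complete connected Riemannian manifold with Ricci curvature bounded below, (1) implies $f=g$ for all square-integrable densities. For every $k\ge2$, this implication fails on some complete manifold diffeomorphic to $\mathbb R^k$, for densities with respect to Riemannian volume that are smooth, positive and bounded.*

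**Proof.** Under the curvature bound, Bishop's inequality gives $v(B_r(x))\le Cr^k$ for all $x$ and $r<1$. Lemma 1 with $\varphi=f-g$ proves the first claim. For the second, apply Theorem 2 to the standard normal density $f$ and a nontrivial translate $g$. Their difference has opposite signs on two half-spaces. The densities with respect to Riemannian volume are $f/\sqrt{\det G}\le f$ and $g/\sqrt{\det G}\le g$. ∎

Finally, we consider the quantitative result of [BMP25]. Let $F_{XX}(r)$, $F_{YY}(r)$ and $F_{XY}(r)$ be the probabilities that the three distances in (1) are less than $r$. The Kolmogorov discrepancy is

$$\Delta_{\rm K}=\|F_{XX}-F_{XY}\|_\infty+\|F_{YY}-F_{XY}\|_\infty .$$

A distance is Ahlfors $\alpha$-regular if $\Phi(x,r)\asymp r^\alpha$ uniformly in $x$ and in small $r$. For such symmetric distances, and densities that are $\beta$-Hölder with respect to $h$, Corollary 3 of [BMP25] gives $\|f-g\|_{L^2}^2\le C\Delta_{\rm K}^{\beta/(\alpha+\beta)}$. No choice of an unbounded metric improves this exponent.

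**Theorem 3.** *Let $h$ be an unbounded, Borel measurable, Ahlfors $\alpha$-regular metric on $\mathbb R^k$, and let $0<\beta\le1$. For all large $n$ there are densities $f_n,g_n$, with uniformly bounded suprema and $\beta$-Hölder constants with respect to $h$, such that*

$$\Delta_{\rm K}\le C/n,\qquad\|f_n-g_n\|_{L^2}^2\ge c\,n^{-\beta/(\alpha+\beta)}.$$

**Proof.** Put $\ell=n^{-1/(\alpha+\beta)}$. Since $h$ is unbounded, we can successively choose $x_1,\dots,x_{2n}$ with

$$h(x_i,x_j)>4\ell+\max_{a,b<j}h(x_a,x_b)\qquad(i<j).$$

The functions $\varphi_i=(\ell-h(x_i,\cdot))_+^\beta$ have disjoint supports and Hölder constant at most $1$. Ahlfors regularity gives $\int\varphi_i\asymp1/n$ and $\int\varphi_i^2\asymp\ell^\beta/n$. Define

$$f_n=\sum_{i\text{ odd}}\frac{\varphi_i}{n\int\varphi_i},\qquad g_n=\sum_{i\text{ even}}\frac{\varphi_i}{n\int\varphi_i}.$$

Each sum equals the maximum of its terms, so the suprema and Hölder constants are bounded. Moreover, $\|f_n-g_n\|_{L^2}^2\asymp\ell^\beta$.

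Call $\max(i,j)$ the level of a pair $i\ne j$. By the choice of centers, every distance between two bumps whose pair has a given level exceeds all such distances of lower level. So for each $r$ there is $J\le2n+1$ such that all distances of level below $J$ are less than $r$, and all distances of level above $J$ are at least $r$. Only $O(n)$ pairs have $i=j$ or level $J$. Counting odd and even indices below $J$ shows that each of $n^2F_{XX}(r)$, $n^2F_{YY}(r)$ and $n^2F_{XY}(r)$ equals $J^2/4+O(n)$, uniformly in $r$. ∎

## 3 Examples

The criterion in Theorem 2 involves only the two densities, so it can be checked directly in standard models. Throughout this section, $k\ge2$.

**Example 1** (Gaussian laws). Let $f$ and $g$ be distinct Gaussian densities with covariance matrices $\Sigma_1$ and $\Sigma_2$. *Some complete Riemannian metric confounds them if, and only if, $\Sigma_1-\Sigma_2$ is neither positive definite nor negative definite.*

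To see this, consider $q=\log(f/g)$. It is a polynomial of degree at most two that takes both signs. Its Hessian $\Sigma_2^{-1}-\Sigma_1^{-1}$ is definite exactly when $\Sigma_1-\Sigma_2$ is definite. In that case $q$ has one sign outside a compact set.

If the Hessian has eigenvalues of both signs, then $q$ changes sign at infinity. If it has a null vector $v$, then $\partial_vq$ is constant. When this constant is nonzero, $q$ tends to $+\infty$ and $-\infty$ along every line parallel to $v$. When it is zero, the nonempty open sets $\{q>0\}$ and $\{q<0\}$ are unions of such lines. Either way, $q$ changes sign at infinity.

Thus every pure change of mean can be hidden by a complete metric, whereas no Riemannian metric confounds $\mathcal N(0,I)$ and $\mathcal N(0,2I)$.

The statement about means does not depend on normality.

**Example 2** (Location shifts). Let $f\in L^2_{\rm loc}(\mathbb R^k)$ be an almost everywhere positive density, and let $g=f(\cdot-b)$ with $b\ne0$. *Then some complete Riemannian metric confounds $f$ and $g$.*

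Otherwise, $f-g$ has one sign outside some ball. On almost every line parallel to $b$, the function $f$ is integrable and $f-g$ has integral zero. Hence $f=g$ almost everywhere on almost every such line that misses the ball. On these lines $f$ is periodic and integrable, so it vanishes. This contradicts positivity.

## 4 Conclusion

For locally square-integrable densities on $\mathbb R^k$, $k\ge2$, the three distance distributions separate two distinct laws under every Riemannian metric exactly when the difference of the densities has one sign, or vanishes, outside a compact set. Smoothness and light tails cannot replace the global hypotheses of [BMP25]. For $0<\beta\le 1$, their stability exponent is also optimal for every unbounded Ahlfors regular metric.

Our confounding metric depends on the pair $f,g$. It equalizes the three distributions in (1), and we make no claim about procedures that use several distances jointly, such as nearest-neighbor tests. By Corollary 2, a complete example with square-integrable densities must have Ricci curvature unbounded below. We do not know how slowly the curvature can diverge, or whether an example exists on a simply connected manifold of nonpositive curvature.
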